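# The Price of Prior Independence in Geo-Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar Laplace mechanism protects a user's location without knowing its prior distribution. A mechanism tailored to the prior can be more accurate at the same privacy level. In this paper we determine how much more accurate, up to constant factors. We consider mechanisms that are $\epsilon$-geo-indistinguishable on the whole plane, finitely supported priors in a disc of diameter $D\ge2/\epsilon$, and a provider who post-processes each report optimally.

We show that the worst-case ratio between the loss of the planar Laplace mechanism and that of the best tailored mechanism is $\Theta(\sqrt{\epsilon D})$ for expected distance. It is $\Theta(\sqrt{\epsilon D\ln(\epsilon D)})$ for any fixed power $p>1$ of the distance, and $\Theta((\epsilon D)^{3/4})$ for the error probability of yes/no geofence queries.

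The lower bounds hold for every mechanism chosen independently of the prior and the query. Among these, the planar Laplace mechanism therefore has the best worst-case ratio in all three cases, up to a constant factor.

## 1 Introduction

Geo-indistinguishability, introduced by Andrés, Bordenabe, Chatzikokolakis and Palamidessi [1], requires that two locations at distance $d$ produce any set of reports with probabilities within a factor $e^{\epsilon d}$. Their planar Laplace mechanism achieves this by adding noise with density proportional to $e^{-\epsilon|z|}$. One of its main attractions is that it does not depend on the prior, so a single implementation serves every user. In the experiments of [1], which measure the adversary's error at equal quality of service, it was the best of the prior-independent mechanisms tested.

When the prior is known, there are two ways to exploit it. We can design a new mechanism for it [2], or we can keep the Laplace noise and *remap* the report to a better estimate [5]. The second option leaves the user's device unchanged, and the same report can be reused by providers with different priors. This raises two questions. How much can be lost by choosing it? And would some other prior-independent mechanism lose less?

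As a running example, consider a courier who is almost always at her depot, and occasionally at one of several customer sites. A provider may want to estimate her position, or only to decide whether she is inside a given region, called a *geofence*. We compare his expected loss under a fixed mechanism with the least loss possible under a mechanism designed for her. The *price of prior independence* is the worst-case ratio of the two, for the best fixed mechanism.

On a line, the Laplace mechanism is optimal for all priors at once under monotone losses [6, 9]. In the plane, it turns out that the price grows polynomially with the size of the region, at a rate that depends on what the provider asks.

**Contribution.** For finitely supported priors in a disc of diameter $D\ge 2/\epsilon$, and mechanisms that protect every point of the plane, we prove the following.

- For expected distance, the quality measure used in the comparison of [1], the price is $\Theta(\sqrt{\epsilon D})$. Priors on two points are already the worst, up to a constant.
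- For squared distance, and every other fixed power $p>1$, the price is $\Theta(\sqrt{\epsilon D\ln(\epsilon D)})$. The logarithm comes from a prior built on Ford circles.
- For geofence queries the price is $\Theta((\epsilon D)^{3/4})$.
- The continuous planar Laplace mechanism attains all three rates. The lower bounds make no assumption on the form of the mechanism or its set of reports.

These results are asymptotic, and we have not optimized the constants. The hard priors are ones on which a tailored mechanism is extremely accurate. We prove that this is necessary: the upper bounds also hold with $\epsilon D$ replaced by, essentially, the logarithm of the inverse optimal loss.

**Road Map.** Section 2 reviews earlier notions of optimality. Section 3 defines the price and states the results. Section 4 constructs the hard priors, and Section 5 explains the upper bounds. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

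## 2 Existing Notions of Optimality

**Optimality for one prior.** On a finite set of locations, the best geo-indistinguishable mechanism for a given prior solves a linear program [2]. Chatzikokolakis, ElSalamouny and Palamidessi [5] developed remapping as a practical way to improve the planar Laplace mechanism, and evaluated it experimentally. We compare the two approaches in the worst case.

**Optimality among noise distributions.** Koufogiannis, Han and Pappas [12] show that Laplace noise minimizes mean squared error among additive, input-independent noises under this type of privacy constraint. That comparison involves neither a prior nor a remapping.

**Universal optimality.** Ghosh, Roughgarden and Sundararajan [9] introduced the framework that we use. They proved that, for a counting query, the remapped geometric mechanism is optimal for every prior and monotone loss. Gupte and Sundararajan [10] treated minimax consumers, and Fernandes, McIver and Morgan [6] proved the analogue for Laplace noise on an interval. Brenner and Nissim [4] showed that exact universal optimality fails for sums and histograms, and proposed looking for an approximate version. Fernandes, McIver, Palamidessi and Ding [7] studied universal optimality for general metrics, together with utility bounds based on channel capacity.

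**Approximate universal optimality.** Zhang [15] determines competitive ratios for the value of information under local differential privacy on a finite set. There, all pairs of secrets are equally protected and the ratio compares gains. Here the constraints are Euclidean and the ratio compares losses. We know of no published work that determines any of the three rates above.

## 3 The Price of Prior Independence

**Probabilistic model.** We write $|x-y|$ for Euclidean distance and $B(x,r)$ for the open disc. A *mechanism* $K$ assigns to each $x\in\mathbb R^2$ a distribution $K(x)$ on a measurable set of reports. It is *$\epsilon$-geo-indistinguishable* [1] if
$$K(x)(A)\le e^{\epsilon|x-y|}K(y)(A)$$
for all $x,y\in\mathbb R^2$ and all events $A$. From now on, "mechanism" includes this requirement. The planar Laplace mechanism $\mathit{PL}$ reports $z$ with density $\frac{\epsilon^2}{2\pi}e^{-\epsilon|z-x|}$.

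Note that a tailored mechanism must also protect the locations that its prior excludes. Protecting a closed convex region containing the prior would be equivalent, since projection onto that region does not increase distances.

A *prior* $\pi$ is a finitely supported distribution on the plane. A *remapping* turns the report, possibly at random, into an action $a$, which incurs a loss $\ell(x,a)$. We denote by $\mathrm{Loss}(K,\pi,\ell)$ the infimum of the expected loss over all remappings, and we set
$$\mathrm{Opt}(\pi,\ell)=\inf_K\mathrm{Loss}(K,\pi,\ell).$$

### 3.1 Definition

**Definition 3.1.** The *price of prior independence* for a family of losses $\mathcal L$ and a diameter $D$ is the infimum of the numbers $R$ for which some mechanism $M$ satisfies
$$\mathrm{Loss}(M,\pi,\ell)\le R\cdot\mathrm{Opt}(\pi,\ell)$$
for all $\ell\in\mathcal L$ and all priors supported in $\{|x|\le D/2\}$.

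We consider three families, each with an associated rate $\rho$.

| Family $\mathcal L$ | Actions | Loss $\ell(x,a)$ | Rate $\rho(t)$ |
|---|---|---|---|
| Distance ($p=1$) | $\mathbb R^2$ | $\lvert x-a\rvert$ | $\sqrt t$ |
| Fixed power $p>1$ | $\mathbb R^2$ | $\lvert x-a\rvert^p$ | $\sqrt{t\ln t}$ |
| All geofences $F\subseteq\mathbb R^2$ | $\{0,1\}$ | $\mathbf 1[a\ne\mathbf 1_F(x)]$ | $t^{3/4}$ |

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$, and are absolute for geofences.

### 3.2 Main results

**Theorem 3.1.** *Let $\epsilon D\ge2$, and let $(\mathcal L,\rho)$ be a row of the table.*

*(i) For every mechanism $M$ there are $\ell\in\mathcal L$ and a prior $\pi$ supported in $\{|x|\le D/2\}$ with*
$$\mathrm{Loss}(M,\pi,\ell)\ge c\,\rho(\epsilon D)\,\mathrm{Opt}(\pi,\ell)>0 .$$

*(ii) For every $\ell\in\mathcal L$ and every prior $\pi$ whose support has diameter at most $D$,*
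$$\mathrm{Loss}(\mathit{PL},\pi,\ell)\le C\,\rho(\epsilon D)\,\mathrm{Opt}(\pi,\ell).$$

*Hence the price of prior independence is $\Theta(\rho(\epsilon D))$.*

The upper bound has a version that does not mention the diameter.

**Theorem 3.2.** *Let $(\mathcal L,\rho)$ be a row of the table, let $\ell\in\mathcal L$, and let $\pi$ be any prior with $\mathrm{Opt}(\pi,\ell)>0$. Put $\eta=\epsilon^p\,\mathrm{Opt}(\pi,\ell)$ for powers of the distance, and $\eta=\mathrm{Opt}(\pi,\ell)$ for geofences. Then*
$$\mathrm{Loss}(\mathit{PL},\pi,\ell)\le C\,\rho\big(2+\max\{0,\ln(1/\eta)\}\big)\,\mathrm{Opt}(\pi,\ell).$$

**A note on normalization.** In the rest of the paper we measure distances in units of $1/\epsilon$, so that $\epsilon=1$. We also allow priors of any total mass in the lower bounds, since scaling a prior does not affect the ratio.

## 4 Priors that Defeat Every Mechanism

We obtain the three lower bounds from one construction, in two steps.

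(a) We define a family of priors, and show that every mechanism has a large loss on some translated and rotated copy of each, unless it already does badly on two points.

(b) We select the members of the family on which a tailored mechanism has a small loss.

### 4.1 Crowns

Fix a mechanism $M$ and let $\lambda=M(0)$. The distributions $M(x)$ have positive densities $z\mapsto f_z(x)$ with respect to $\lambda$ that satisfy
$$f_z(x)\ge e^{-|x-y|}f_z(y)\qquad\text{for all }x,y,z.\tag{1}$$
To obtain them, choose densities at the rational points, discard a null set of reports, and extend by continuity.

For finitely supported measures $\mu,\nu$, write $\mu(f_z)=\sum_x\mu(x)f_z(x)$ and define the *overlap*
$$\mathrm{Ov}(\mu,\nu)=\int\min\{\mu(f_z),\nu(f_z)\}\,d\lambda(z).$$
Suppose that every action has loss at least $\gamma$ on the whole support of $\mu$ or on the whole support of $\nu$. Then
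$$\mathrm{Loss}(M,\mu+\nu,\ell)\ge\gamma\,\mathrm{Ov}(\mu,\nu).\tag{2}$$

We now place the courier's depot at the origin, and her customers at the centres of discs that touch $B(0,L)$ from outside. We identify the plane with $\mathbb C$.

**Definition 4.1.** A *crown of size $L$* is a nonempty family of angles $\theta_j\in[0,1/4]$, pairwise at least $L^{-1/2}$ apart, and radii $s_j\in[\sqrt L,L]$. We put
$$y_j=(L+s_j)e^{i\theta_j},\qquad \sigma=\sum_js_j,\qquad m_j=s_j/\sigma .$$
Its prior is $\mu+\nu$, where $\mu=e^L\delta_0$ and $\nu=\sum_jm_je^{s_j}\delta_{y_j}$.

Intuitively, disc $j$ stays within unit distance of the central disc along an arc of length about $\sqrt{s_j}$. Laplace reports near that arc are ambiguous, and they contribute $\sqrt{m_js_j}$ to the overlap. These contributions add up to $\sqrt\sigma$. The next result shows that no other mechanism avoids them.

**Proposition 4.1.** *Let $L$ be sufficiently large, and suppose that*
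$$\mathrm{Ov}(\delta_u,\delta_v)\le L\,e^{-|u-v|/2}\qquad\text{for all }u,v\in B(0,L).\tag{3}$$
*Then for every crown of size $L$ there is a rigid motion $g$ with $|g(0)|\le3L$ and $\mathrm{Ov}(g\mu,g\nu)\ge c\sqrt\sigma$.*

### 4.2 Three crowns

It remains to make the total radius $\sigma$ as large as the loss allows. We use the following *threshold mechanism*: add one-dimensional Laplace noise of scale $1$ to $|x-u|$, and compare the result with $b$. It distinguishes $u$ from the points at distance $2b$ from $u$, with error probability $e^{-b}/2$ at each point.

**One disc.** Take a single disc of radius $L$. Then $\sigma=L$, and the threshold mechanism gives $\mathrm{Opt}\le2L$ for the distance loss.

**Overlapping discs.** For the geofence $F=\{0\}$, the customers need not be distinguished from one another. Take all angles $jL^{-1/2}\in[0,1/4]$ with $j$ an integer, and all radii equal to $L$. Then $\sigma\ge L^{3/2}/4$, and the threshold mechanism gives $\mathrm{Opt}\le1$.

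**Ford discs.** For each reduced fraction $a/q\in(0,1]$ with $q\le L^{1/5}$, take the angle $a/(4q)$ and the radius $L/(100q^2)$. This is a shrunken copy of Ford's circles [8], wrapped around the central disc.

**Proposition 4.2.** *For sufficiently large $L$, the Ford discs form a crown with $\sigma\ge cL\ln L$. For every $p>1$, its prior has $\mathrm{Opt}\le CL^p$ for the loss $|x-a|^p$.*

The tailored mechanism in this case reports an angle. Its distribution is uniform outside the discs, and becomes an increasingly concentrated wrapped Cauchy distribution as the user moves into a disc.

## 5 Remapping the Planar Laplace Mechanism

We now show that there are no worse priors. The restriction that we use on a tailored mechanism is the following.

**Lemma 5.1.** *If $K(x)(A)\le1/2$ and $K(y)(A^c)\le1/2$, then*
$$K(x)(A)\,K(y)(A^c)\ge\tfrac14e^{-|x-y|}.$$

On the Laplace side, we separate two locations by a branch of a hyperbola.

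**Lemma 5.2.** *Let $d=|x-y|$, let $0<t<d$, and let $H=\{z:|z-y|-|z-x|\le2t-d\}$. Then*
$$\mathit{PL}(x)(H)\le C\sqrt{1+t}\;e^{t-d},\qquad \mathit{PL}(y)(H^c)\le C\sqrt{1+t}\;e^{-t}.$$
*Moreover, every $z\in H$ satisfies $|z-x|\ge d-t$, and the angle between $z-x$ and $y-x$ is at most $C\sqrt{t/d}$.*

### 5.1 Powers of the distance

For these losses we match the error of any mechanism at all points of a separated set simultaneously.

**Proposition 5.3.** *Let $p\ge1$, let $\rho$ be its rate, and let $L\ge2$. Let $P$ be a finite set with pairwise distances at least $1$. Suppose that $K$ reports points of the plane, and that $E:P\to[e^{-L},\infty)$ satisfies $\mathbb E_{a\sim K(x)}|a-x|^p\le E(x)$ on $P$. Then some remapping $h$ satisfies*
$$\mathbb E_{z\sim\mathit{PL}(y)}|h(z)-y|^p\le C\rho(L)\,E(y)\qquad\text{for all }y\in P.$$

Each point where $K$ is very accurate receives a territory, which is a disc with hyperbolic dents facing its neighbours. A report is remapped to the most accurate point whose territory contains it. For $p>1$, the cost of the dents is bounded by a disc packing argument, which gives the logarithm. For $p=1$, a mechanism pays for errors at every intermediate distance, and this removes the logarithm.

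### 5.2 Geofences

Here Lemma 5.1 only separates points on opposite sides of the fence. We are led to discs of two colours, where discs of the same colour may overlap freely. For a finite family $A$ of discs with centres $x$, radii $r_x$ and weights $m_x>0$, define
$$U_A(z)=\sum_{x\in A}m_xe^{r_x-|z-x|},\qquad m(A)=\sum_{x\in A}m_x.$$

**Proposition 5.4.** *Let $L\ge2$. Let $X,Y$ be families with radii in $[0,L]$, such that $|x-y|\ge r_x+r_y$ for all $x\in X$ and $y\in Y$. Then*
$$\int_{\mathbb R^2}\min\{U_X,U_Y\}\le CL^{3/4}\big(m(X)+m(Y)\big).$$

The exponent is a geometric mean. Locally, the boundary of one colour has length $O(L)$, while two discs of different colours stay close along a length of only $O(\sqrt L)$.

## 6 Related Work

The closest results were discussed in Section 2. Boedihardjo, Strohmer and Vershynin [16] relate the worst-case accuracy of metrically private mechanisms to the geometry of the space, which is a different benchmark from our prior-by-prior comparison.

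Several of our ingredients have earlier sources. Summing probabilities over disjoint sets of outputs is the packing method of Hardt and Talwar [11]. The proof of Proposition 4.1 refines the sum of column maxima that defines multiplicative Bayes capacity [3]. Cauchy noise with a smoothly varying scale was used for differential privacy by Nissim, Raskhodnikova and Smith [14]. The mechanism of Proposition 4.2 draws on that idea and on the classical link between Cauchy distributions and the hyperbolic plane [13]. Its labels come from the standard Hölder reparametrization of a path of finite $\beta$-variation.

## 7 Conclusion and Future Work

We have determined the order of the largest improvement that a tailored mechanism can offer over remapped planar Laplace noise, for powers $p\ge1$ of the distance and for geofences. In each case, no prior-independent mechanism improves the worst-case ratio by more than a constant factor.

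We leave open the leading constants and the rates in higher dimensions. We have also not determined the price for the accuracy criterion of [1], which asks that the area of retrieval contain the area of interest.

## Appendix

### A. The lower bounds

#### Proof of Proposition 4.1

A crown has at most $\sqrt L$ discs. Hence $\sigma\le L^{3/2}$ and $1/L\le m_j\le1$. The intervals $J_j=[\theta_j,\theta_j+\sqrt{s_j}/L)$ are disjoint and contained in $[0,1/2]$.

*Step 1: two points for each report.* Let $G=\mathbb Z^2\cap B(0,L)$. For a report $z$, let $v$ maximize $f_z$ on $G$. Among the $u\in G$ with $|u-v|\le20\ln L$, choose one that maximizes
$$\sqrt{f_z(u)f_z(v)}\;e^{|u-v|/4},$$
and call the maximum $\Gamma_z$.

If $u'\in G$ is within $20\ln L$ of $v$, then
$$f_z(u')\le\sqrt{f_z(u')f_z(v)}\le\Gamma_ze^{-|u'-v|/4}.$$
For the other points of $G$ we use $f_z(u')=\min\{f_z(u'),f_z(v)\}$. Summing,
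$$\sum_{u'\in G}f_z(u')\le C\,\Gamma_z+\sum_{\substack{u',v'\in G\\|u'-v'|>20\ln L}}\min\{f_z(u'),f_z(v')\}.$$
The left side has integral $|G|\ge L^2$. By (3), the last sum has integral at most $|G|^2L^{-9}\le1$. Therefore
$$\int\Gamma_z\,d\lambda(z)\ge cL^2.\tag{4}$$

*Step 2: moving the crown.* Consider the motions $g(x)=t+Ox$, where $|t|\le3L$ and $O$ is one of the twelve rotations by a multiple of $30^\circ$. Fix $z$, with its points $u,v$. Choose $O$ so that $w=O^{-1}(v-u)$ is zero or has argument between $0^\circ$ and $30^\circ$.

Substitute $\zeta=O^{-1}(v-t)$, which preserves area. Then
$$|g(0)-u|=|\zeta-w|,\qquad|g(y_j)-v|=|\zeta-y_j|.$$
Take $\zeta=Re^{i\theta}$ with $\theta\in J_j$ and $|R-L|\le7\ln L$. The corresponding $t$ satisfies $|t|\le3L$. The angle between $\zeta$ and $w$ is at most $30^\circ$, so
$$|\zeta-w|\le R-\tfrac{\sqrt3}2|w|+\frac{|w|^2}{2R}\le R-\frac{|w|}2 .$$
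Put $k=L+s_j-R$, which is at least $s_j/2$. Then
$$|\zeta-y_j|^2\le k^2+R(L+s_j)(\theta-\theta_j)^2\le k^2+4s_j\le(k+4)^2.$$
Let $a=f_z(u)e^{|w|/2}$ and $b=f_z(v)$, so that $\sqrt{ab}=\Gamma_z$. By (1),
$$(g\mu)(f_z)\ge a\,e^{L-R},\qquad(g\nu)(f_z)\ge e^{-4}m_jb\,e^{R-L}.\tag{5}$$

*Step 3: integration.* Since $e^{-|w|}f_z(v)\le f_z(u)\le f_z(v)$, we have $|\ln(a/b)|\le10\ln L$. Thus
$$R_j=L+\tfrac12\ln\frac a{m_jb}$$
is within $6\ln L$ of $L$. For $R\in[R_j,R_j+1]$ and $\theta\in J_j$, both bounds in (5) are at least $e^{-4}\Gamma_z\sqrt{m_j}$. These regions are disjoint for different $j$, and the $j$-th has area at least $\sqrt{s_j}/2$. Consequently
$$\sum_O\int_{|t|\le3L}\min\{(g\mu)(f_z),(g\nu)(f_z)\}\,dt\ \ge\ c\,\Gamma_z\sum_j\sqrt{m_js_j}\ =\ c\,\Gamma_z\sqrt\sigma .$$
Integrate over $z$ and use (4). The set of motions has total measure at most $CL^2$, so one of them has overlap at least $c\sqrt\sigma$. ∎

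#### Proof of Proposition 4.2

*Geometry.* Distinct fractions with denominators $q,q'$ give angles that differ by $\Delta\ge1/(4qq')$. For large $L$ this exceeds $L^{-1/2}$, and every radius is at least $L^{3/5}/100\ge\sqrt L$. So we have a crown. By the standard estimate for Euler's function,
$$\sigma=\frac L{100}\sum_{q\le L^{1/5}}\frac{\varphi(q)}{q^2}\ge cL\ln L .$$
For two discs $i\ne j$ we have $L\sin(\Delta/2)\ge L/(16qq')\ge\sqrt{s_is_j}$. Hence
$$|y_i-y_j|^2\ge(s_i-s_j)^2+4L^2\sin^2(\Delta/2)\ge(s_i+s_j)^2 .$$
Number the discs $1,2,\dots$ by increasing angle. Add the central disc as number $0$, with $y_0=0$, $s_0=L$, $\theta_0=0$ and $m_0=1$. All the discs $B(y_j,s_j)$ are then disjoint, and the prior is $\sum_{j\ge0}m_je^{s_j}\delta_{y_j}$.

*Labels.* Let $\beta=(1+p)/2$ and $w_j=(s_j/L)^\beta$. Since $\beta>1$, we have $\sum_jw_j\le1+\sum_qq^{1-2\beta}\le C$. Define
$$\xi_j=c_0\Big(\theta_j+\sum_{i<j}w_i+\frac{w_j}2\Big),$$
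where $c_0$ depends only on $p$ and makes all labels lie in $[0,1]$. For $i\ne j$,
$$|\xi_i-\xi_j|\ge\tfrac{c_0}2\big(|\theta_i-\theta_j|+w_i+w_j\big),\qquad|y_i-y_j|\le L|\theta_i-\theta_j|+s_i+s_j .$$
It follows that
$$|y_i-y_j|\le CL\,|\xi_i-\xi_j|^{1/\beta}.\tag{6}$$

*The mechanism.* The report is an angle $\omega\in\mathbb R/2\pi\mathbb Z$. If $x$ lies in no disc, $\omega$ is uniform. If $x$ lies in disc $j$, at depth $\tau=s_j-|x-y_j|$, then $\omega$ has the wrapped Cauchy density
$$\frac1{2\pi}\Big(e^{\tau}\sin^2\frac{\omega-\xi_j}2+e^{-\tau}\cos^2\frac{\omega-\xi_j}2\Big)^{-1}.$$
This density is uniform at $\tau=0$, and its logarithm is $1$-Lipschitz in $\tau$. The discs are disjoint, so the log-density is $1$-Lipschitz in $x$ along every segment. The mechanism is therefore geo-indistinguishable.

*The loss.* Remap $\omega$ to the point $y_i$ whose label is nearest on the circle. Suppose that the user is at $y_j$ and that $\omega$ is at circular distance $\delta$ from $\xi_j$. Then $|\xi_i-\xi_j|\le2\delta$, and the density at $\omega$ is at most $Ce^{-s_j}\delta^{-2}$. By (6), the expected loss at $y_j$ is at most
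$$CL^pe^{-s_j}\int_0^\pi\delta^{p/\beta-2}\,d\delta\le CL^pe^{-s_j},$$
because $p>\beta$. Multiplying by the weights $m_je^{s_j}$ and summing gives $CL^p$. ∎

#### Proof of Theorem 3.1(i)

All priors used below have positive $\mathrm{Opt}$. Indeed, by (1), every mechanism has overlap at least $e^{-D}$ times the smaller of the two masses, and (2) applies.

Let $L=D/10$. If $L$ is bounded by a constant, it suffices to use a prior on two points, with a geofence separating them where relevant, and the inequality $\mathrm{Loss}\ge\mathrm{Opt}$. So let $L$ be large.

Suppose that (3) fails for some $u,v$, at distance $d$. They are distinct, since $\mathrm{Ov}(\delta_u,\delta_u)=1$. Use the prior $\delta_u+\delta_v$. For a power of the distance, (2) gives $\mathrm{Loss}\ge(d/2)^pLe^{-d/2}$, while the threshold mechanism gives $\mathrm{Opt}\le d^pe^{-d/2}$. For the geofence $\{u\}$, the two bounds are $Le^{-d/2}$ and $e^{-d/2}$. In both cases the ratio is at least $cL\ge c\rho(D)$.

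Otherwise, apply Proposition 4.1. The moved crown lies in $\{|x|\le5L\}$, and a rigid motion does not change $\mathrm{Opt}$. Inequality (2) holds with $\gamma=(L/2)^p$ for powers of the distance, and with $\gamma=1$ for the geofence $\{g(0)\}$.

Use one disc for $p=1$, the Ford discs for $p>1$, and the overlapping discs for geofences. By Section 4.2, each has $\mathrm{Opt}\le C\gamma$ and $\sqrt\sigma\ge c\rho(D)$. The ratio is therefore at least $c\rho(D)$. ∎

### B. The upper bounds

We repeatedly use that the Laplace noise has a uniform direction and, independently, a length that exceeds $s$ with probability $(1+s)e^{-s}$.

#### Proof of Lemma 5.1

The function $w\mapsto K(w)(A)$ is continuous, so it equals $1/2$ at some point $w$ of the segment from $x$ to $y$. Then $K(x)(A)\ge e^{-|x-w|}/2$ and $K(y)(A^c)\ge e^{-|y-w|}/2$. Multiply the two. ∎

#### Proof of Lemma 5.2

Use polar coordinates $(s,\theta)$ at $x$, with $y$ in direction $0$. Squaring $|z-y|\le s+2t-d$ gives
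$$s\,\big(t-d\sin^2(\theta/2)\big)\ge t(d-t).$$
Hence every point of $H$ satisfies $\sin^2(\theta/2)<t/d$ and
$$s\ge d-t+v(\theta),\qquad\text{where } v(\theta)=\frac{d(d-t)}t\sin^2\frac\theta2 .$$
This proves the geometric claims. It also gives
$$\mathit{PL}(x)(H)\le(1+d-t)\,e^{t-d}\,\frac1{2\pi}\int_{-\pi}^{\pi}(1+v)e^{-v}\,d\theta .$$
The integral is at most $C\min\{1,\sqrt{t/(d(d-t))}\}$. Considering the cases $d-t\ge1$ and $d-t<1$, we obtain
$$\mathit{PL}(x)(H)\le C\sqrt{1+\min\{t,d-t\}}\;e^{t-d}.$$
Exchanging $x$ with $y$, and $t$ with $d-t$, gives the bound on $\mathit{PL}(y)(H^c)$. ∎

#### Proof of Proposition 5.3

Put $r_x=\ln(1/E(x))\le L$. For distinct $x,y\in P$ at distance $d$, define
$$\kappa(x,y)=\frac{d^{2p}e^{-d}}{E(x)E(y)}.$$
Markov's inequality and Lemma 5.1, with $A=B(y,d/2)$, give
$$\kappa(x,y)\le4^{p+1}\qquad\text{whenever }E(x),E(y)\le\tfrac12(d/2)^p.\tag{7}$$

Let $r_0$ be a sufficiently large constant, depending only on $p$. If $r_x,r_y\ge\ln r_0$, then (7) applies, since $d\ge1$. It reads $d\ge r_x+r_y+2p\ln d-(p+1)\ln4$. This first gives $d\ge4$, and then
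$$|x-y|\ge r_x+r_y\qquad\text{whenever }x\ne y\text{ and }r_x,r_y\ge\ln r_0.\tag{8}$$
Call $x$ *sharp* if $r_x\ge r_0$.

**Claim.** *Every sharp $x$ has a territory $\Omega_x\subseteq B(x,2r_x)$ such that:*

*(a) $r_x^p\,\mathit{PL}(x)(\Omega_x^c)\le C\rho(r_x)E(x)$;*

*(b) $|x-y|^p\,\mathit{PL}(y)(\Omega_x)\le C\rho(r_x)E(y)$ for all $y\in P\setminus\{x\}$ with $E(y)\ge E(x)$ and $|x-y|\le10r_x$.*

We prove the claim in Steps 1–4. The constants in these steps do not depend on $r_0$, so we may assume that $r_x$ is large compared with them.

*Step 1: the territory.* Write $r=r_x$, $\rho=\rho(r)$, $d_y=|x-y|$ and $\kappa_y=\kappa(x,y)$. Call a point $y$ as in (b) a *rival* if $\rho E(y)<d_y^p$. For the other points, (b) is trivial.

For a rival, (7) applies and gives $\kappa_y\le4^{p+1}\le\rho$. Set
$$u_y=\ln\frac{d_y^p}{\rho E(y)}>0,\qquad t_y=u_y+\tfrac12\ln(1+u_y).$$
By the definitions,
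$$e^{u_y-d_y}=\frac{\kappa_yE(x)}{\rho\,d_y^p}\le e^{-r}.\tag{9}$$
Thus $r+u_y\le d_y\le10r$, and $0<t_y<d_y$. Let $H_y$ be the set of Lemma 5.2 with $t=t_y$, and define
$$\Omega_x=B(x,2r)\setminus\bigcup_{y\text{ rival}}H_y.$$
By that lemma, $\mathit{PL}(y)(\Omega_x)\le C\sqrt{1+t_y}\,e^{-t_y}\le Ce^{-u_y}$, which is (b).

*Step 2: the cost of the dents.* The complement of $B(x,2r)$ contributes $r^p(1+2r)e^{-2r}\le CE(x)$ to (a). For the sets $H_y$, call a rival *large* if $r_y\ge\ln r$, and *small* otherwise. Note that $u_y\le r_y+p\ln(10r)$.

A large rival has $1+u_y\le Cr_y$. Lemma 5.2 and (9) then give
$$r^p\,\mathit{PL}(x)(H_y)\le Cr_y\kappa_yE(x)/\rho .$$

A small rival has $t_y\le C\ln r$. Divide the plane into $N=\lfloor r^{1/3}\rfloor$ equal sectors at $x$. In each sector $k$ that contains a small rival, choose a small rival $y_k$ with the largest $\kappa_y$, and call that value $\kappa_k$. Sums over $k$ run over these sectors.

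By Lemma 5.2, the sets $H_y$ of the small rivals in sector $k$ lie in that sector and its two neighbours. They also lie at distance at least $\min_y(d_y-t_y)$ from $x$. By (9), their union has $\mathit{PL}(x)$-probability at most
$$\frac3N(1+10r)\max_ye^{t_y-d_y}\le C\,\frac{r\sqrt{\ln r}}N\cdot\frac{\kappa_kE(x)}{\rho\,r^p}.$$
So (a) follows once we prove
$$\sum_{y\text{ large}}r_y\kappa_y\le C\rho^2,\qquad\frac{r\sqrt{\ln r}}N\sum_k\kappa_k\le C\rho^2.\tag{10}$$

*Step 3: proof of (10) for $p>1$.* Here $\rho^2=r\ln r$, and the second inequality follows from $\kappa_k\le C$.

For the first, put $g_y=d_y-r-r_y-2p\ln r$, so that $\kappa_y=(d_y/r)^{2p}e^{-g_y}$. Then $g_y\ge-C$ and $\kappa_y\le Ce^{-g_y}$. Fix an integer $j$ and a power of two $s$ with $1\le s\le r$. Consider the large rivals with $r_y\in[s,2s)$ and $g_y\in[j,j+1)$.

By (8), their discs $B(y,s)$ are disjoint. These discs lie in an annulus around $x$ of width at most $4s$ and outer radius at most $11r$. So there are at most $Cr/s$ of them, and they contribute at most $Cre^{-j}$ to the sum. Summing over $j\ge-C$ and the $O(\ln r)$ values of $s$ proves the inequality.

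*Step 4: proof of (10) for $p=1$.* Here $\rho^2=r$. By Markov's inequality,
$$K(x)\big(B(x,r/2)^c\big)\le2E(x)/r\le\tfrac12.\tag{11}$$

For large rivals, the discs $A_y=B(y,r_y/2)$ are disjoint by (8). They avoid $B(x,r/2)$, because $r_y\le r\le d_y$. Also $K(y)(A_y^c)\le2E(y)/r_y\le1/2$. Lemma 5.1 gives
$$K(x)(A_y)\ge\frac{r_ye^{-d_y}}{8E(y)}\ge\frac{r_y\kappa_yE(x)}{800\,r^2}.$$
Summing and using (11) yields $\sum r_y\kappa_y\le1600\,r$, which is the first inequality.

For the second, let $w$ range over $I=[r^{2/3},r/2]$, and put
$$\alpha_k(w)=K(x)\big(B(y_k,w)\big),\qquad\beta_k(w)=K(y_k)\big(B(y_k,w)^c\big).$$
The discs $B(y_k,w)$ avoid $B(x,r/2)$, so $\alpha_k\le1/2$ by (11). Since $y_k$ is a rival, $E(y_k)\le10\sqrt r$, so $\beta_k\le1/2$. Lemma 5.1 gives $\alpha_k\beta_k\ge e^{-d_{y_k}}/4$. Moreover $\int_I\beta_k\,dw\le E(y_k)$.

Let $\Lambda=\int_Idw/w\ge c\ln r$. By the Cauchy–Schwarz inequality,
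$$\frac{\Lambda^2e^{-d_{y_k}}}4\le\Big(\int_I\sqrt{\alpha_k\beta_k}\,\frac{dw}w\Big)^2\le E(y_k)\int_I\alpha_k\,\frac{dw}{w^2},$$
and therefore
$$\kappa_k\le\frac{400\,r^2}{\Lambda^2E(x)}\int_I\alpha_k(w)\,\frac{dw}{w^2}.\tag{12}$$

Seen from $x$, each point of $B(y_k,w)$ is within angle $2w/r$ of $y_k$. There is at most one $y_k$ per sector, and $Nw/r\ge1/2$. So any point lies in at most $CNw/r$ of these discs. By (11),
$$\sum_k\alpha_k(w)\le CNwE(x)/r^2 .$$
Substituting in (12) gives $\sum_k\kappa_k\le CN/\Lambda\le CN/\ln r$. This proves (10), and with it the claim.

*Step 5: the remapping.* Order the sharp points by nonincreasing $r_x$. Let $h(z)$ be the first sharp point whose territory contains $z$, and let $h(z)=z$ if there is none.

Fix $y\in P$. Write $x\prec y$ if $x$ is sharp, and $y$ either comes later in the order or is not sharp. In that case $E(x)\le E(y)$. The reports in $\bigcup_{x\prec y}\Omega_x$ contribute at most
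$$\sum_{x\prec y}|x-y|^p\,\mathit{PL}(y)(\Omega_x)$$
to the expected loss at $y$. We split this sum according to $d=|x-y|$.

- If $d>10r_x$, then $\mathit{PL}(y)(\Omega_x)\le(1+d)e^{-4d/5}\le(1+d)e^{-7d/10}E(y)$. Since $P$ is $1$-separated, these terms sum to at most $CE(y)$.
- If $d\le10r_x$ and $r_x\in[s,2s)$, then $B(x,s)\subseteq B(y,21s)$. By (8) there are at most $441$ such points $x$. By (b), each contributes at most $C\rho(2s)E(y)$. The sum over powers of two $s\le L$ is at most $C\rho(L)E(y)$.

Now consider the remaining reports. If $y$ is not sharp, they satisfy $h(z)=z$, and contribute at most $\mathbb E|z-y|^p\le Ce^{r_0}E(y)$.

If $y$ is sharp, they incur a loss only when $z\notin\Omega_y$, and then $|h(z)-z|\le2r_y$. Their contribution is at most
$$(4r_y)^p\,\mathit{PL}(y)(\Omega_y^c)+\mathbb E\big[(2|z-y|)^p\,\mathbf 1_{|z-y|>2r_y}\big].$$
The first term is at most $C\rho(L)E(y)$ by (a). The second is at most $Cr_y^{p+1}e^{-2r_y}\le CE(y)$. ∎

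#### Proof of Proposition 5.4

*Step 1: one scale and one place.* Let $S\ge2$. Let $A\subseteq X$ have radii in $[S,2S)$ and centres within $S/10$ of a point $q$. Let $A'\subseteq Y$ have radii below $2S$. We show that
$$\int\min\{U_A,U_{A'}\}\le CS^{3/4}\big(m(A)+m(A')\big).\tag{13}$$
Since $\int U_A\le2\pi e^{2S}m(A)$, we may assume that $S$ is large. We may also assume that both families are nonempty.

Define $\psi(z)=\min_{x\in A}(|z-x|-r_x)$. For $y\in A'$, the separation hypothesis gives $|z-y|-r_y\ge-\psi(z)$. Hence
$$\min\{U_A,U_{A'}\}\le\big(m(A)+m(A')\big)e^{-|\psi|}.$$

Use polar coordinates $(s,\theta)$ at $q$. For $s\le S/2$ we have $\psi\le-2S/5$. For $s\ge S/2$, each distance $|z-x|$ with $x\in A$ increases along the ray at rate at least $1/2$. The same then holds for $\psi$ and for $-\ln U_A$. Also $s\le\psi+3S$ everywhere.

Let $T=\ln S$. Changing variables from $s$ to $\psi$ on each ray gives
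$$\int_{|\psi|>T}e^{-|\psi|}\le CS^2e^{-2S/5}+CSe^{-T}\le C.$$

It remains to treat the band $|\psi|\le T$, on which $S/2\le s\le4S$. Let $W(\theta)$ be the maximum of $U_AU_{A'}$ on the part of the ray $\theta$ inside the band. On that part,
$$\int\min\{U_A,U_{A'}\}\,ds\le2\int_0^\infty\min\{u,W(\theta)/u\}\,\frac{du}u=4\sqrt{W(\theta)}.$$
By Cauchy–Schwarz, the band contributes at most
$$CS\Big(\int W(\theta)\,d\theta\Big)^{1/2}.\tag{14}$$

Now $U_AU_{A'}=\sum_{x,y}m_xm_ye^{-g_{xy}}$, where
$$g_{xy}(z)=(|z-x|-r_x)+(|z-y|-r_y)\ge0 .$$
Fix $x,y$ and an integer $j\ge1$, and consider the points of the band with $g_{xy}\le j$.

Both brackets are at least $-T$ on the band, so at these points both are at most $j+T$. As $|x-y|\ge r_x+r_y$, their projections on the line $xy$ lie in an interval of length $2(j+T)$. The points also lie in an ellipse with foci $x,y$ and semi-minor axis at most $\frac12\sqrt{j(8S+j)}$. So they form a set of diameter at most $Cj\sqrt S$.

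This set is at distance at least $S/2$ from $q$, so the rays that meet it have angular measure at most $Cj/\sqrt S$. Consequently
$$\int W\,d\theta\le\sum_{x,y}m_xm_y\sum_{j\ge1}e^{1-j}\,\frac{Cj}{\sqrt S}\le\frac{C\,m(A)\,m(A')}{\sqrt S}.$$
Together with (14), this proves (13).

*Step 2: one scale.* Let $X_1$ consist of the discs of $X$ with radius below $2$. For $S=2,4,8,\dots$, let $X_S$ consist of those with radius in $[S,2S)$. Let $X_{\le S}$ be the union of the classes up to $S$, and use the same notation for $Y$. We show that
$$\int\min\{U_{X_S},U_{Y_{\le S}}\}\le CS^{3/4}\big(m(X)+m(Y)\big).\tag{15}$$
For $S=1$ this follows from $\int U_{X_1}\le2\pi e^2m(X)$.

For $S\ge2$, partition both families by their centres, using a grid of squares of side $S/10$. On nonnegative numbers the minimum is subadditive in each argument. So it suffices to sum over pairs of squares, with subfamilies $A,A'$ and centres $q,q'$.

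If $|q-q'|<20S$, we use (13). Each square belongs to a bounded number of such pairs. Otherwise,
$$\min\{U_A,U_{A'}\}\le\sqrt{U_AU_{A'}}\le\sqrt{m(A)m(A')}\;e^{3S-|q-q'|/4}\,e^{-|z-q|/4}.$$
The integral of this is at most $C(m(A)+m(A'))e^{-|q-q'|/10}$. Summing over the grid gives (15).

*Step 3: all scales.* Adding the classes one at a time and using subadditivity,
$$\min\{U_X,U_Y\}\le\sum_{S\le L}\Big(\min\{U_{X_S},U_{Y_{\le S}}\}+\min\{U_{Y_S},U_{X_{\le S}}\}\Big).$$
Apply (15) and its symmetric version, and sum the geometric series. ∎

#### Proof of Theorems 3.1(ii) and 3.2

Let $K$ be any mechanism composed with a remapping, which is again a mechanism. Let $\mathrm{err}(x)$ be its expected loss at $x$, and let $V=\sum_x\pi(x)\,\mathrm{err}(x)$. We may assume that $V$ is finite. We prove
$$\mathrm{Loss}(\mathit{PL},\pi,\ell)\le C\rho(D)\,V\tag{16}$$
when the support has diameter at most $D$, with $D\ge2$. For any prior and any $L\ge2$, we prove
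$$\mathrm{Loss}(\mathit{PL},\pi,\ell)\le C\rho(L)\,(V+e^{-L}).\tag{17}$$
Both theorems then follow by taking the infimum over $K$, with $L=2+\max\{0,\ln(1/\eta)\}$ in (17).

*Powers of the distance.* Scan the support of $\pi$ in order of nondecreasing $\mathrm{err}$. Keep a point if it is at distance at least $1$ from all points kept so far, and let $P$ be the set of kept points. Every $x$ in the support has some $\bar x\in P$ with $|x-\bar x|<1$ and $\mathrm{err}(\bar x)\le\mathrm{err}(x)$.

Since $K(x)\le3K(\bar x)$ as measures, the triangle inequality gives
$$|x-\bar x|^p\le2^{p-1}\big(\mathrm{err}(x)+3\,\mathrm{err}(\bar x)\big)\le C\,\mathrm{err}(x).$$
Likewise $\mathit{PL}(x)\le3\,\mathit{PL}(\bar x)$, so every remapping $h$ satisfies
$$\mathbb E_{z\sim\mathit{PL}(x)}|h(z)-x|^p\le C\,\mathbb E_{z\sim\mathit{PL}(\bar x)}|h(z)-\bar x|^p+C\,\mathrm{err}(x).\tag{18}$$
Proposition 5.3 with $E=\mathrm{err}+e^{-L}$, followed by (18), proves (17).

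For (16), suppose first that $\mathrm{err}\ge e^{-D-p}$ on $P$. Then the same argument applies with $E=\mathrm{err}$ and $L=D+p$. Otherwise some $x\in P$ has $\mathrm{err}(x)<e^{-D-p}$. Every other $y\in P$ then satisfies
$$1\le|x-y|^p\le2^{p-1}\big(\mathrm{err}(y)+e^D\mathrm{err}(x)\big)\le2^{p-1}\mathrm{err}(y)+\tfrac12 .$$
So $|x-y|^p\le2^p\,\mathrm{err}(y)$, and the constant remapping $h\equiv x$ gives (16) through (18).

*Geofences.* With the optimal remapping,
$$\mathrm{Loss}(\mathit{PL},\pi,\ell)=\frac1{2\pi}\int\min\Big\{\sum_{x\in F}\pi(x)e^{-|z-x|},\ \sum_{y\notin F}\pi(y)e^{-|z-y|}\Big\}\,dz .$$
Discard the points with $\mathrm{err}>1/2$. This lowers the expression by at most their prior mass, which is at most $2V$. Give each remaining point the radius and weight
$$r_x=\min\Big\{L,\ \ln\frac1{2\,\mathrm{err}(x)}\Big\},\qquad m_x=e^{-r_x}\pi(x)\le\big(2\,\mathrm{err}(x)+e^{-L}\big)\pi(x).$$
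Let $X$ and $Y$ consist of the remaining points inside and outside $F$. The two sums become $U_X$ and $U_Y$. Lemma 5.1 gives $|x-y|\ge r_x+r_y$ for $x\in X$ and $y\in Y$. Proposition 5.4 now proves (17).

For (16), take $L=D$. If $X$ or $Y$ is empty, the remaining integral vanishes. Otherwise Lemma 5.1 shows that $\ln(1/(2\,\mathrm{err}(x)))\le D$ at every remaining point. So no radius is truncated, and $m(X)+m(Y)\le2V$. Proposition 5.4 gives (16). ∎
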